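# An Elementary Analysis of Pivotal Linear Discriminant Analysis in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation error of PANDA, the pivotal estimator for high-dimensional linear discriminant analysis due to Fang, Mei, Shi, Xu and Zhao (2023). We give a short proof of their parameter estimation theorem, with the same tuning parameters and the same sample size condition. The proof covers weak sparsity and lets the signal strength and the condition number vary with the sample size. Its only probabilistic tools are the tail bounds of one Gaussian and one chi-square variable. A completed square replaces the restricted eigenvalue theorem for Gaussian designs, Hölder's inequality replaces the thresholding argument, and the three rates follow from one linear inequality in a scalar unknown.

**Keywords:** Linear classification; Weak sparsity; Pivotal estimation; Restricted eigenvalues.

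## 1 Introduction

We study classification between two Gaussian populations $N(\mu^{(0)},\Sigma)$ and $N(\mu^{(1)},\Sigma)$ in $\mathbb R^p$, given $n$ samples from each. The Bayes rule projects a new observation on the direction $\beta^*=\Sigma^{-1}(\mu^{(1)}-\mu^{(0)})$, and its error is determined by the signal-to-noise ratio $\Delta=(\beta^{*\top}\Sigma\beta^*)^{1/2}$. When $p\gg n$, one usually assumes that $\beta^*$ is approximately sparse.

Cai and Liu (2011) estimate $\beta^*$ by a linear program whose tuning depends on the unknown $\Delta$. Cai and Zhang (2019) remove this dependence with a pilot estimate of $\Delta$. Fang et al. (2023) estimate both quantities in one convex program, called PANDA. Their main result, Theorem 1 of that paper, bounds the $\ell_1$ and $\ell_2$ errors for $\beta^*$ and the relative error for $\Delta^2$.

Analyses of such programs need a lower bound on the quadratic form of the sample covariance matrix $\widehat\Sigma$, and they follow two routes. The first uses a uniform result for random matrices, such as the restricted eigenvalue theorem of Raskutti et al. (2010), which rests on Gordon's comparison inequality, Gaussian concentration and peeling. The second bounds the entries of $\widehat\Sigma-\Sigma$, as in van de Geer and Bühlmann (2009, Section 10). It is elementary, but it loses a factor that matters when the variances may grow.

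The proof of Fang et al. (2023), which is the only one we know for their theorem, takes the first route. It has six lemmas and also imports a deviation bound from Cai and Zhang (2019). It thresholds $\beta^*$, confines the error to a restricted set, and solves a nonlinear inequality for the $\ell_1$ error. The other two bounds are then derived by separate arguments.

In this paper, we prove the whole theorem along the second route. Three observations make this possible.

1. Completing a square around a multiple of $\Sigma^{-1}v$ bounds $v^\top\widehat\Sigma v$ from below without the lost factor. No random matrix theorem is needed.
2. By Hölder's inequality, both norms of the error $\delta$ are controlled by the ratio $\|\delta\|_2^2/\|\delta\|_1$. No threshold or support set is needed.
3. This ratio satisfies a linear inequality, and the sample size condition is what keeps its slope below one.

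**Paper Organization.** Section 2 describes the model and the estimator. Section 3 states the theorem, and Section 4 proves it with the help of three short lemmas, which are verified in Appendix A. Section 5 discusses the origin of the ideas. Appendices B and C contain two complements that the proof does not use.

**Notations.** We write $e_1,\dots,e_p$ for the standard basis, $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$, and $\preceq$ for the positive semidefinite order. For $q\in[0,1)$ we set $\mathbb B_q(R)=\{\beta:\sum_j|\beta_j|^q\le R\}$, with the convention $0^0=0$. The standard Gaussian distribution function is $\Phi$.

## 2 Background

### 2.1 Problem Setup

We observe independent vectors $X_i^{(\ell)}\sim N(\mu^{(\ell)},\Sigma)$ for $i=1,\dots,n$ and $\ell=0,1$, with sample means $\widehat\mu^{(\ell)}$. Let $\mu_d=\mu^{(1)}-\mu^{(0)}$ and $\widehat\mu_d=\widehat\mu^{(1)}-\widehat\mu^{(0)}$, so that $\Sigma\beta^*=\mu_d$ and $\Delta=\|\beta^*\|_\Sigma$. The pooled covariance matrix is
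$$
\widehat\Sigma=\frac1N\sum_{\ell=0,1}\sum_{i=1}^n\big(X_i^{(\ell)}-\widehat\mu^{(\ell)}\big)\big(X_i^{(\ell)}-\widehat\mu^{(\ell)}\big)^\top .
$$
Both $N=2n$ and $N=2n-2$ occur in Fang et al. (2023), and we allow either. We abbreviate
$$
\sigma=\max_j\Sigma_{jj}^{1/2},\qquad \widehat\sigma=\max_j\widehat\Sigma_{jj}^{1/2},\qquad \epsilon=\sqrt{\frac{\log p}{n}} .
$$

### 2.2 The PANDA Method

The estimator $(\widehat\beta,\widehat\tau)$ is any solution of
$$
\min_{\beta\in\mathbb R^p,\ \tau\in\mathbb R}\ \|\beta\|_1+c\tau^2
\quad\text{subject to}\quad
\|\widehat\Sigma\beta-\widehat\mu_d\|_\infty\le\lambda\widehat\sigma(\tau+1),\quad
\sqrt{\beta^\top\widehat\Sigma\beta}\le\tau. \tag{1}
$$
Throughout, the tuning parameters are those of Fang et al. (2023):
$$
c=\frac1{8(\|\widehat\mu_d\|_\infty+4\widehat\sigma\epsilon)},\qquad \lambda=20\epsilon .
$$

### 2.3 Scalar Tail Bounds

We have $\widehat\mu_d\sim N(\mu_d,2\Sigma/n)$, and $Nw^\top\widehat\Sigma w/\|w\|_\Sigma^2\sim\chi^2_{2n-2}$ for each fixed $w\ne0$. For $x>0$, a standard Gaussian variable $Z$ satisfies $\mathbb P(|Z|>x)\le2e^{-x^2/2}$, and Lemma 1 of Laurent and Massart (2000) gives
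$$
\mathbb P\big(\chi_k^2\ge k+2\sqrt{kx}+2x\big)\le e^{-x},\qquad
\mathbb P\big(\chi_k^2\le k-2\sqrt{kx}\big)\le e^{-x}. \tag{2}
$$
The proof of Theorem 1 uses no other probabilistic result.

## 3 Statistical Properties

We work under the two assumptions of Fang et al. (2023).

**Assumption 1.** $\|\mu_d\|_\infty\ge a$ for a constant $a>0$.

**Assumption 2.** All eigenvalues of $\Sigma$ lie in $[M^{-1},M]$.

The quantities $M$, $\sigma$, $\Delta$ and $R$ may depend on $n$ and $p$. We set
$$
\eta=\sigma M\epsilon,\qquad D=1+a+\Delta .
$$

**Theorem 1 (Parameter Estimation).** *Let Assumptions 1 and 2 hold, let $\beta^*\in\mathbb B_q(R)$ with $q\in[0,1)$ and $R>0$, and suppose that*
$$
n\ge10^6\,a^{-2}\Delta^2\sigma^2M^{2+\frac1{1-q}}R^{\frac2{1-q}}\log p. \tag{3}
$$
*Then, with probability at least $1-11p^{-1}-3e^{-n/8}$, every solution of (1) satisfies*
$$
\|\widehat\beta-\beta^*\|_1\le C\,R\,(D\eta)^{1-q}, \tag{4a}
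$$
$$
\|\widehat\beta-\beta^*\|_2\le C\sqrt R\,(D\eta)^{1-q/2}, \tag{4b}
$$
$$
|\widehat\tau^2-\Delta^2|\le C\,\sigma\Delta\,R\,(D\eta)^{1-q}, \tag{4c}
$$
*where $C$ is an absolute constant.*

To compare this with the original statement, note that $1\le D\le(1+a)(\Delta+1)$. Also $\sigma\le\sigma^{q/2}M^{1/2}$, because $\sigma^2\le M$ and $M\ge1$. With $C_1=C(1+a)$, we therefore obtain
$$
\begin{aligned}
\|\widehat\beta-\beta^*\|_1&\le C_1(\Delta+1)(\sigma M)^{1-q}R\Big(\frac{\log p}n\Big)^{(1-q)/2},\\
\|\widehat\beta-\beta^*\|_2&\le C_1(\Delta+1)(\sigma M)^{1-q/2}\sqrt R\Big(\frac{\log p}n\Big)^{1/2-q/4},\\
\frac{|\widehat\tau^2-\Delta^2|}{\Delta^2}&\le C_1(1+\Delta^{-1})\,\sigma^{1-q/2}M^{3/2-q}R\Big(\frac{\log p}n\Big)^{(1-q)/2}.
\end{aligned} \tag{5}
$$
These are the three conclusions of Theorem 1 of Fang et al. (2023). Condition (3) is their sample size condition, with its absolute constant made explicit.

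**Remark 2.** The original theorem leaves the constants in (5) unspecified. Ours depends only on the constant $a$, and is absolute when $a\le1$. Appendix B shows that no absolute constant works for all $a$.

The theorem also yields a bound on the misclassification rate. Assume equal priors, and let $\widehat\mu_m=(\widehat\mu^{(0)}+\widehat\mu^{(1)})/2$. Let $\mathcal R(\widehat\beta)$ be the error of the rule $x\mapsto\mathbb 1\{\widehat\beta^\top(x-\widehat\mu_m)>0\}$, and let $\mathcal R^*=\Phi(-\Delta/2)$ be the Bayes error.

**Corollary 3 (Misclassification Rate).** *In the setting of Theorem 1, let $\Delta\ge c_L>0$, and let $\widehat\beta$ be selected as a measurable function of $(\widehat\mu_d,\widehat\Sigma)$. With probability at least $1-13p^{-1}-3e^{-n/8}$,*
$$
\mathcal R(\widehat\beta)-\mathcal R^*\le C'e^{-\Delta^2/8}\,\Delta\,\sigma^{2-q}M^{1-q}R\Big(\frac{\log p}n\Big)^{1-q/2},
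$$
*where $C'$ depends only on $a$ and $c_L$.*

The condition $\Delta\ge c_L$ is part of the parameter space in the minimax theory of Cai and Zhang (2019). Theorem 3 of Fang et al. (2023) has the larger factor $\sigma^{-q}M^{3-q}$, but it is stated without this condition and with an absolute constant. We do not claim that form.

## 4 Proof of the Main Result

Write $\delta=\widehat\beta-\beta^*$, $\tau^*=(\beta^{*\top}\widehat\Sigma\beta^*)^{1/2}$ and $K=1000$. We may assume $p\ge12$ and $n\ge9$, since otherwise the stated probability is negative. Condition (3) is equivalent to
$$
\sqrt M\,R\,\eta^{1-q}\le\Big(\frac a{K\Delta}\Big)^{1-q}. \tag{6}
$$
We also record that
$$
M^{-1/2}\le\sigma\le M^{1/2},\qquad a\le\|\mu_d\|_\infty\le\sigma\Delta,\qquad \Delta\le\sigma\|\beta^*\|_1,\qquad R\ge(\Delta/\sigma)^q. \tag{7}
$$
These follow, in order, from Assumption 2, the Cauchy–Schwarz inequality for $e_j^\top\Sigma\beta^*$, the triangle inequality for $\|\cdot\|_\Sigma$, and $\sum_j|\beta_j^*|^q\ge\|\beta^*\|_1^q$.

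Let $A=(M\Sigma)^{-1}$, and let $V$ consist of the $2p+1$ deterministic vectors $\beta^*$, $e_j$ and $Ae_j$. Define the events
$$
\begin{gathered}
\mathcal E_\mu=\{\|\widehat\mu_d-\mu_d\|_\infty\le3\sigma\epsilon\},\qquad
\mathcal E_\sigma=\{\widehat\sigma\ge2\sigma/3\},\\
\mathcal E_\Sigma=\big\{|u^\top(\widehat\Sigma-\Sigma)v|\le3\epsilon\|u\|_\Sigma\|v\|_\Sigma\ \text{ for all }u,v\in V\big\}.
\end{gathered}
$$
The first lemma is a union bound.

**Lemma 4.** *We have $\mathbb P(\mathcal E_\mu)\ge1-2/p$ and $\mathbb P(\mathcal E_\sigma)\ge1-3e^{-n/8}$. If $\epsilon\le1/10$, then $\mathbb P(\mathcal E_\Sigma)\ge1-9/p$.*

The second takes the place of the restricted eigenvalue theorem.

**Lemma 5.** *On $\mathcal E_\Sigma$, every $v\in\mathbb R^p$ satisfies $\|v\|_2^2\le M\,v^\top\widehat\Sigma v+9\eta\|v\|_1^2$.*

The third is deterministic and handles weak sparsity.

**Lemma 6.** *If $\|\beta^*+\delta\|_1\le\|\beta^*\|_1+\frac12\|\delta\|_1$ and $\|\delta\|_2^2\le t\|\delta\|_1$ for some $t\ge0$, then*
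$$
\|\delta\|_1\le16R\,t^{1-q}\qquad\text{and}\qquad\|\delta\|_2^2\le16R\,t^{2-q}.
$$

### 4.1 Weak Signal: $\Delta\le10\epsilon$

On $\mathcal E_\mu\cap\mathcal E_\sigma$, (7) gives $\|\widehat\mu_d\|_\infty\le13\sigma\epsilon\le\lambda\widehat\sigma$. Hence $(0,0)$ is feasible for (1), and it is the only solution. So $\delta=-\beta^*$, and by (7),
$$
|\widehat\tau^2-\Delta^2|=\Delta^2\le\sigma\Delta\|\delta\|_1,\qquad
\|\delta\|_2^2\le M\Delta^2\le10\eta\|\delta\|_1 .
$$
Lemma 6 with $t=10\eta$ now gives (4a)–(4c).

### 4.2 Strong Signal: $\Delta>10\epsilon$

In this case
$$
\epsilon\le1/10\qquad\text{and}\qquad3\sigma\Delta\epsilon\le\max\{3\sigma\epsilon,\,a\}. \tag{8}
$$
Both claims are clear if $\Delta\le1$. If $\Delta>1$, then $\sqrt MR\ge1$ by (7). So (6) gives $K\sigma\Delta\epsilon\le K\Delta\eta\le a\le\sigma\Delta$, which implies both.

By Lemma 4, the event $\mathcal E_\mu\cap\mathcal E_\Sigma$ has probability at least $1-11/p$. We work on this event. There, $\widehat\sigma/\sigma$ and $\tau^*/\Delta$ lie in $[3/4,5/4]$, and $\|\widehat\Sigma\beta^*-\mu_d\|_\infty\le3\sigma\Delta\epsilon$.

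**Comparison with $(\beta^*,\tau^*)$.** This pair is feasible for (1), because
$$
\|\widehat\Sigma\beta^*-\widehat\mu_d\|_\infty\le3\sigma\epsilon(\Delta+1)\le\lambda\widehat\sigma(\tau^*+1).
$$
The definition of $c$ gives
$$
\max\{\|\mu_d\|_\infty,\,3\sigma\epsilon\}\le\frac1{8c}\le\sigma\Delta+8\sigma\epsilon\le2\sigma\Delta. \tag{9}
$$
By (8) and (9), $\|\widehat\Sigma\beta^*\|_\infty\le\|\mu_d\|_\infty+3\sigma\Delta\epsilon\le1/(4c)$. Moreover $\widehat\tau^2\ge\widehat\beta^\top\widehat\Sigma\widehat\beta\ge\tau^{*2}+2\delta^\top\widehat\Sigma\beta^*$. These two facts give the first inequality below, and optimality gives the second:
$$
-\tfrac12\|\delta\|_1\le c(\widehat\tau^2-\tau^{*2})\le\|\beta^*\|_1-\|\widehat\beta\|_1\le\|\delta\|_1 .
$$
Thus the first hypothesis of Lemma 6 holds, and by (9),
$$
|\widehat\tau^2-\tau^{*2}|\le16\sigma\Delta\|\delta\|_1. \tag{10}
$$

**Upper bounds for $\|\delta\|_1$ and $\|\delta\|_2$.** We may assume $\delta\ne0$. Define $y>0$ by
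$$
\|\delta\|_2^2=Ky\,\eta\,\|\delta\|_1 .
$$
By Lemma 6, the bounds (4a) and (4b) follow once we show that $y\le D$.

Since both pairs are feasible,
$$
\delta^\top\widehat\Sigma\delta\le\|\widehat\Sigma\delta\|_\infty\|\delta\|_1\le25\sigma\epsilon\,(\widehat\tau+\tau^*+2)\|\delta\|_1. \tag{11}
$$
Inserting this in Lemma 5 and dividing by $\eta\|\delta\|_1$, we get
$$
Ky\le25(\widehat\tau+\tau^*+2)+9\|\delta\|_1. \tag{12}
$$
On the other hand, Lemma 6 with $t=Ky\eta$ and condition (6) give
$$
\sqrt M\,\|\delta\|_1\le16\,(ay/\Delta)^{1-q}\le16\,(1+ay/\Delta). \tag{13}
$$
Because $a/\Delta\le\sigma\le\sqrt M$ and $M\ge1$, it follows from (13) and (10) that
$$
\|\delta\|_1\le16(1+y),\qquad
\widehat\tau\le\tau^*+16\sqrt{\Delta+ay}\le\tau^*+8(D+y). \tag{14}
$$
The last step uses $2\sqrt\Delta\le1+\Delta$ and $2\sqrt{ay}\le a+y$. We substitute (14) in (12) and use $\tau^*+1\le5D/4$:
$$
1000\,y\le63D+200(D+y)+144(1+y)\le500(D+y).
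$$
Hence $y\le D$.

**Upper bound for $|\widehat\tau^2-\Delta^2|$.** By (10) and $\mathcal E_\Sigma$,
$$
|\widehat\tau^2-\Delta^2|\le16\sigma\Delta\|\delta\|_1+3\epsilon\Delta^2 .
$$
The first term is controlled by (4a). For the second, (7) and $\epsilon\le1$ give
$$
\epsilon\Delta\le\Delta(\sigma\eta)^{1-q}\le\sigma R(\Delta\eta)^{1-q}. \tag{15}
$$
This proves (4c), and with it Theorem 1. ∎

## 5 Conclusion and Discussion

We have derived the parameter estimation theorem for PANDA from scalar tail bounds, one completed square and Hölder's inequality. The argument uses the fact that (3) is quadratic in the sparsity when $q=0$. It therefore does not cover Theorem 2 of Fang et al. (2023), a variant that assumes the conic constraint is active and needs fewer samples.

We close with the sources of the ideas. The comparison with $(\beta^*,\tau^*)$, the linearization of $\widehat\beta^\top\widehat\Sigma\widehat\beta$ and inequality (11) are taken from Fang et al. (2023). They build on Gautier and Tsybakov (2011) and on the analysis of the Dantzig selector (Candès and Tao, 2007; Bickel et al., 2009).

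Lemma 5 modifies the entrywise argument of van de Geer and Bühlmann (2009). Used directly, that argument gives $3\sigma\eta$ in place of $9\eta$, and the extra factor $\sigma$ would spoil the absolute constant in (12). Entrywise control of $\Sigma^{-1}\widehat\Sigma-I$ is familiar from the debiased Lasso (Javanmard and Montanari, 2014), and Juditsky and Nemirovski (2011) use contrast matrices in a related way.

Lemma 6 is a threshold-free form of the usual comparison of norms under weak sparsity (Cai et al., 2011; Raskutti et al., 2011; Negahban et al., 2012). Similar inequalities serve as variational source conditions in inverse problems (Burger et al., 2013; Miller and Hohage, 2021). The Taylor expansion in Appendix C follows Cai and Zhang (2019) and Fang et al. (2023).

## Appendix A. Proofs of the Lemmas

### A.1 Proof of Lemma 4

The Gaussian tail bound gives $\mathbb P(\mathcal E_\mu^c)\le2p\,e^{-9n\epsilon^2/4}\le2/p$.

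For $\mathcal E_\sigma$, choose $j$ with $\Sigma_{jj}=\sigma^2$, and apply the lower tail in (2) with $k=2n-2$ and $x=k/16$. With probability at least $1-e^{-(n-1)/8}\ge1-3e^{-n/8}$, we have $\widehat\Sigma_{jj}\ge\sigma^2(n-1)/(2n)\ge4\sigma^2/9$.

Now let $\epsilon\le1/10$, so that $n\ge100$. By (2) with $x=3\log p$, with probability at least $1-2p^{-3}$,
$$
|\chi^2_{2n-2}-N|\le2\sqrt{6n\log p}+6\log p+2\le(5+7\epsilon)\,n\epsilon\le3\epsilon N .
$$
So each fixed $w$ satisfies $|w^\top(\widehat\Sigma-\Sigma)w|\le3\epsilon\|w\|_\Sigma^2$ with this probability. Rescale the elements of $V$ to have $\|\cdot\|_\Sigma=1$, and take $w=u\pm v$ for $u,v\in V$. Up to sign, there are at most $(2p+1)^2$ nonzero vectors of this form, so the total failure probability is at most $2(2p+1)^2p^{-3}\le9/p$. When no failure occurs, polarization gives
$$
|u^\top(\widehat\Sigma-\Sigma)v|\le\tfrac{3\epsilon}4\big(\|u+v\|_\Sigma^2+\|u-v\|_\Sigma^2\big)=3\epsilon .\qquad∎
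$$

### A.2 Proof of Lemma 5

Put $E=\widehat\Sigma-\Sigma$. Expanding $(v-Av)^\top\widehat\Sigma(v-Av)\ge0$ and using $A\Sigma=I/M$, we obtain
$$
v^\top\widehat\Sigma v\ge v^\top(2A\widehat\Sigma-A\widehat\Sigma A)v=\frac1M\,v^\top(2I-A)v+v^\top(2AE-AEA)v .
$$
Since $A\preceq I$, the first term is at least $\|v\|_2^2/M$. Also $\|Ae_j\|_\Sigma^2=A_{jj}/M\le1/M\le\min\{1,\sigma^2\}$. On $\mathcal E_\Sigma$, every entry of $AE$ and of $AEA$ is therefore at most $3\sigma\epsilon$ in absolute value. So the second term is at least $-9\sigma\epsilon\|v\|_1^2$. Multiplying by $M$ gives the claim. ∎

### A.3 Proof of Lemma 6

We may assume $\delta\ne0$. Let $w_j=\min\{|\beta_j^*|,|\delta_j|\}$. The first hypothesis gives
$$
\tfrac12\|\delta\|_1\le\sum_j\big(|\beta_j^*|+|\delta_j|-|\beta_j^*+\delta_j|\big)\le2\sum_jw_j .
$$
By Hölder's inequality with exponents $2-q$ and $(2-q)/(1-q)$,
$$
\Big(\frac{\|\delta\|_1}4\Big)^{2-q}\le\Big(\sum_jw_j\Big)^{2-q}\le\Big(\sum_jw_j^q\Big)\Big(\sum_jw_j^2\Big)^{1-q}\le R\,\big(t\|\delta\|_1\big)^{1-q}.
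$$
Dividing by $\|\delta\|_1^{1-q}$ gives the $\ell_1$ bound. The $\ell_2$ bound follows from $\|\delta\|_2^2\le t\|\delta\|_1$. ∎

## Appendix B. Dependence of the Constants on $a$

Replace $10^6$ in (3) by $L^2$, for any fixed $L\ge1$. We show that the constant in the first line of (5) cannot be absolute.

Let $n,p\to\infty$ with $\epsilon\to0$. Put $\eta=1/(4L)$, $M=(\eta/\epsilon)^{2/3}$ and $a=\sqrt M$, so that $a\to\infty$. Take $q=0$, $R=2$ and
$$
\Sigma=\operatorname{diag}(M,M^{-1},\dots,M^{-1}),\qquad\beta^*=a^{-1}e_1+a\eta^2e_2 .
$$
Then $\sigma=\|\mu_d\|_\infty=a$, $\sigma M\epsilon=\eta$ and $\Delta^2=1+\eta^4\le4$. The sample size condition reads $2L\Delta\eta\le1$, and it holds.

On $\mathcal E_\mu\cap\mathcal E_\Sigma$, for small $\epsilon$, we have $\widehat\sigma/\sigma\in[3/4,5/4]$, $c\le1/(8a)$ and
$$
\|a^{-1}\widehat\Sigma e_1-\widehat\mu_d\|_\infty\le\sigma\epsilon(6+a\eta)\le\lambda\widehat\sigma(a\eta+1).
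$$
So $(a^{-1}e_1,\,a\eta)$ is feasible once $a\eta\ge5/4$. Optimality gives $\|\widehat\beta\|_1\le a^{-1}+a\eta^2/8$, and hence
$$
\|\widehat\beta-\beta^*\|_1\ge\|\beta^*\|_1-\|\widehat\beta\|_1\ge\tfrac78a\eta^2 .
$$
The first bound in (5) is at most $6C_1\eta$, which forces $C_1\ge a/(28L)$. A constant depending only on $a$ must therefore grow at least linearly, as ours does.

## Appendix C. Proof of Corollary 3

Here $\lesssim$ hides constants depending only on $a$ and $c_L$. Put $\rho=\sigma\epsilon R\eta^{1-q}$. We must show that $\mathcal R(\widehat\beta)-\mathcal R^*\lesssim e^{-\Delta^2/8}\Delta\rho$. We work on the events of Section 4. Since $D\lesssim\Delta$, (4a) gives $\sigma\epsilon\|\delta\|_1\lesssim\Delta\rho$. The argument after (8) shows that $\Delta>1$ implies $\epsilon\le1/K$ and $\Delta\epsilon\le\Delta\eta\le a/K$.

If $\Delta\le10\epsilon$, we therefore have $\Delta\le1$. By Section 4.1, $\widehat\beta=0$ and $\Delta^2\le10\sigma\epsilon\|\delta\|_1$. Thus $\mathcal R(\widehat\beta)-\mathcal R^*=\frac12-\Phi(-\Delta/2)\le\Delta\lesssim\rho$, which suffices because $c_L\le\Delta\le1$.

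Now let $\Delta>10\epsilon$. Then $\Delta\epsilon\lesssim1$. Since $y\le D$, (13) and (14) give $\sigma\|\delta\|_1\lesssim1$ and $\widehat\tau\lesssim\Delta$. By (11) and $\mathcal E_\Sigma$,
$$
\|\delta\|_\Sigma^2\le\delta^\top\widehat\Sigma\delta+3\sigma^2\epsilon\|\delta\|_1^2\lesssim\Delta\epsilon\,\sigma\|\delta\|_1\lesssim\min\{1,\Delta^2\rho\}.
$$
Let $w=\widehat\beta/\|\widehat\beta\|_\Sigma$, with $w=0$ if $\widehat\beta=0$. Set $g=(\Delta-w^\top\mu_d)/2$ and $\xi=w^\top(\widehat\mu_m-\mathbb E\widehat\mu_m)$. Then
$$
\mathcal R(\widehat\beta)=\tfrac12\Phi(-\Delta/2+g-\xi)+\tfrac12\Phi(-\Delta/2+g+\xi).
$$
If $w\ne0$, then $4g/\Delta=\|w-\beta^*/\Delta\|_\Sigma^2\le4\|\delta\|_\Sigma^2/\Delta^2$. Hence $0\le g\le\|\delta\|_\Sigma^2/\Delta$, and this also holds if $w=0$.

The two samples have equal size, so $\widehat\mu_m$ is independent of $(\widehat\mu_d,\widehat\Sigma)$. Given $w$, the variable $\xi$ is thus a centered Gaussian with variance at most $1/(2n)$, and $|\xi|\le\epsilon$ with probability at least $1-2/p$. In that case $g+|\xi|\lesssim1/\Delta$. For $|u|\lesssim1/\Delta$ we have $|\Phi''(-\Delta/2+u)|\lesssim\Delta e^{-\Delta^2/8}$, so Taylor's formula yields
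$$
\mathcal R(\widehat\beta)-\mathcal R^*\lesssim e^{-\Delta^2/8}\big(g+\Delta g^2+\Delta\epsilon^2\big)\lesssim e^{-\Delta^2/8}\big(g+\Delta\epsilon^2\big).
$$
Finally, $g\lesssim\Delta\rho$, and (15) gives $\epsilon^2\le\Delta^{-q}\rho\lesssim\rho$. ∎

## References

P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37:1705–1732, 2009.

M. Burger, J. Flemming and B. Hofmann. Convergence rates in $\ell^1$-regularization if the sparsity assumption fails. *Inverse Problems*, 29, 2013. arXiv:1209.5732.

T. T. Cai and W. Liu. A direct estimation approach to sparse linear discriminant analysis. *Journal of the American Statistical Association*, 106:1566–1577, 2011.

T. T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106:594–607, 2011.

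T. T. Cai and L. Zhang. High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *Journal of the Royal Statistical Society, Series B*, 81:675–705, 2019.

E. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics*, 35:2313–2351, 2007.

E. X. Fang, Y. Mei, Y. Shi, Q. Xu and T. Zhao. Pivotal estimation of linear discriminant analysis in high dimensions. *Journal of Machine Learning Research*, 24, 2023. arXiv:2309.09831.

E. Gautier and A. B. Tsybakov. High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454, 2011.

A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909, 2014.

A. Juditsky and A. Nemirovski. On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. *Mathematical Programming*, 127:57–88, 2011.

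B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28:1302–1338, 2000.

P. Miller and T. Hohage. Maximal spaces for approximation rates in $\ell^1$-regularization. *Numerische Mathematik*, 149, 2021. arXiv:2005.14674.

S. N. Negahban, P. Ravikumar, M. J. Wainwright and B. Yu. A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. *Statistical Science*, 27:538–557, 2012.

G. Raskutti, M. J. Wainwright and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 11:2241–2259, 2010.

G. Raskutti, M. J. Wainwright and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57:6976–6994, 2011.

S. A. van de Geer and P. Bühlmann. On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, 3:1360–1392, 2009.
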